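# Transformers can predict optimally in regression mixture models without storing the posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of $m$ linear regressions in dimension $d$, the optimal predictor is an exponentially weighted average of the components. Pathak, Sen, Kong and Das showed that a transformer of hidden dimension $2d+4m+2$ can compute it by writing the whole posterior into one token. We show that the dependence of the hidden dimension on $m$ can be removed at constant depth. A transformer with $O(1)$ layers, hidden dimension $O(d)$ and $\widetilde O(md)$ parameters of polylogarithmic precision has excess risk at most $\varepsilon^2$ at every prompt length up to $K$. Its size depends only polylogarithmically on $K$, $1/\varepsilon$ and the noise level, and the components need not be separated. The hidden dimension is optimal up to a constant, and the number of parameter bits is optimal up to logarithmic factors. In contrast, every method that pools the examples into a summary, as the earlier construction does, needs a summary of $\Omega(\min\{m,d^2\})$ bits to reach inverse-polynomial error. We also show that two layers, hidden dimension $d+12$ and polynomial size suffice for uniform approximation on all bounded prompts.

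## 1 Introduction

Data often arrive in small batches from many sources, such as the users of a recommendation service. A standard model places each source in one of $m$ subpopulations, each with its own regression function (Kong et al., 2020). To predict well for a new source, one must weigh all $m$ explanations of its few examples. In a diverse population, $m$ can be much larger than the number of features $d$.

Pathak et al. (2024) observed that trained transformers come close to the Bayes-optimal predictor for this problem, and their main theorem says that a transformer can represent it. The proof reserves four coordinates of the hidden state for every component. It therefore applies only when the number of subpopulations is smaller than the hidden dimension. This restriction looks natural, since a sufficient statistic for the prompt can have dimension of order $\min\{m,d^2\}$.

This leads to the following question: *can a transformer of constant depth and moderate precision compute the optimal prediction when its hidden state is too small to hold any sufficient statistic?* We show that it can, with essentially the smallest possible number of parameters.

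**Our contributions:**

- We construct a transformer of constant depth and hidden dimension $O(d)$, for every $m$, that attains the Bayes risk up to $\varepsilon^2$ at all prompt lengths up to $K$. It has $\widetilde O(md)$ parameters and runs in polylogarithmic precision (Theorem 1).
- For worst-case bounded prompts, we give a two-layer transformer of hidden dimension $d+12$ and polynomial size (Theorem 2).
- We prove that hidden dimension $d$ and $\Omega(md)$ parameter bits are necessary. We also prove that pooling and recurrent methods need $\Omega(\min\{m,d^2\})$ bits of state, so Theorem 1 cannot be obtained by compressing the sums in the earlier construction (Theorem 3).

**Related work:** Our results connect work on transformers as Bayesian predictors with work on the expressive power of many attention heads. Appendix A discusses both and credits the techniques that we borrow.

### 1.1 Generative model for data

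Let $\pi=\sum_{j=1}^m\pi_j\delta_{w_j}$ be a distribution on $\mathbf R^d$ with $\pi_j>0$ and $\|w_j\|\le B$, where $B\ge1$. Pathak et al. take $\pi_j=1/m$ and $\|w_j\|=\sqrt d$; we call such mixtures *standard*. Fix $\sigma>0$. A prompt of length $k$ is $P=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$, where
$$
w\sim\pi,\qquad x_i\sim\mathsf N(0,I_d),\qquad y_i=\langle w,x_i\rangle+\xi_i,\qquad \xi_i\sim\mathsf N(0,\sigma^2),
$$
and $w$, the $x_i$ and the $\xi_i$ are independent. We write $x=x_{k+1}$ for the query.

### 1.2 Transformers

We use the autoregressive layer of Pathak et al. It acts on a matrix $H$ with columns $h_t\in\mathbf R^p$, where $p$ is the *hidden dimension*. Let $H_{:t}$ consist of the columns strictly before $t$.

**Self-attention:** With $\mathrm{att}_1=0$, the layer computes
$$
\mathrm{att}_t=\sum_{l=1}^{n_{\rm heads}}W^{\rm C}_lW^{\rm V}_lH_{:t}\operatorname{softmax}\big((W^{\rm K}_lH_{:t})^\top W^{\rm Q}_lh_t\big).
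$$
Here $W_l^{\rm Q},W_l^{\rm K},W_l^{\rm V}\in\mathbf R^{d_{\rm att}\times p}$ and $W_l^{\rm C}\in\mathbf R^{p\times d_{\rm att}}$.

**Feedforward network:** With $v=h_t+\mathrm{att}_t$, the new column is
$$
v+W^{\rm out}\operatorname{gelu}(W^{\rm in}\lambda(v)),\qquad \lambda(v)=\sqrt p\,\frac{v-\bar v\mathbf 1}{\|v-\bar v\mathbf 1\|}.
$$
Here $\bar v$ is the mean entry of $v$, and $\operatorname{gelu}(u)=u\Phi(u)$ with $\Phi$ the standard normal distribution function. Each layer has its own number of heads, $d_{\rm att}$ and feedforward width.

**Input and output:** The first $d$ rows of the input are
$$
[\,0,\ 0,\ 0,\ x_1,\ y_1e_1,\ \dots,\ x_k,\ y_ke_1,\ x_{k+1}\,].
$$
This is the format of Pathak et al., preceded by three *start columns*. By causality, the start columns never hold information about the prompt. We use the following positional rows:

- indicators $\iota_1,\iota_2,\iota_3,\iota_x,\iota_y$ of the five column types;
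- the example index $i$, the *block number* $a=\lfloor\log_2i\rfloor$, and $a^2$ and $2^a$, all set to zero on start columns;
- two constant rows, equal to $0$ and to an integer $\Omega$.

All other rows start at zero. The output is a designated entry of the last column. The parameters are $\Omega$ and all entries of all weight matrices, zeros included. A *$b$-bit number* is a multiple of $2^{-b}$ in $[-2^b,2^b]$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Representation

Let $\ell(v)=\frac1{2\sigma^2}\sum_{i\le k}(\langle v,x_i\rangle-y_i)^2$. The predictor of $y_{k+1}$ with the least mean squared error is the posterior mean
$$
f^\star_\pi(P)=\langle\hat w,x\rangle,\qquad \hat w=\frac{\sum_j\pi_je^{-\ell(w_j)}w_j}{\sum_j\pi_je^{-\ell(w_j)}}.
$$
The excess mean squared error of a predictor $f$ at length $k$ is $\mathcal E_k(f)=\mathbf E\,(f(P)-f^\star_\pi(P))^2$.

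In this architecture, representing $f_\pi^\star$ necessarily means approximating it. Indeed, fix the examples and vary $x$. Every attention and feedforward update to the last column stays bounded. Hence the output is $\langle v,x\rangle+O(1)$ for a vector $v$ that does not depend on the examples. Equality with $f^\star_\pi$ on all prompts would force $\hat w$ to be constant, which happens only if $\pi$ is a point mass. The construction of Pathak et al. is accordingly built on the approximate operators of Akyürek et al. (2023).

Our main result is the following.

**Theorem 1.** *Let $K\ge1$, $\varepsilon\in(0,1)$ and $\mathsf L=\log(2+m+d+K+B+\sigma+\sigma^{-1}+\varepsilon^{-1})$. For every mixture $\pi$ there is an autoregressive transformer $\mathsf{TF}$ with*

- *at most $C$ layers,*
- *hidden dimension at most $d+C\min\{m,d\}$, and*
- *at most $Cmd\,\mathsf L^C$ parameters, each a $b$-bit number with $b\le C\mathsf L^C$,*

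*such that $\mathcal E_k(\mathsf{TF})\le\varepsilon^2$ for all $1\le k\le K$. This remains true if the input and the hidden states after every sublayer are rounded to $b$-bit numbers.*

The proof is in Section B.2. If polynomial size and precision are allowed, no distributional assumption is needed.

**Theorem 2.** *Let $R\ge1$ and $N_0=KB^2R^2/\sigma^2+\log(2BR/\varepsilon)$. There is an autoregressive transformer with two layers, hidden dimension $d+12$ and $O(mN_0)$ heads such that*
$$
|\mathsf{TF}(P)-f^\star_\pi(P)|\le\varepsilon
$$
*for every prompt of length $1\le k\le K$ with all $\|x_i\|,|y_i|\le R$. The number of parameters and their bit length are polynomial in $m,d,N_0$ and $\mathsf L$.*

The proof is in Section B.3. The three constructions compare as follows.

| | Depth | Hidden dimension | Precision | Guarantee |
|---|---|---|---|---|
| Pathak et al. | nine operator steps | $2d+4m+2$ | not quantified | pointwise, one length |
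| Theorem 1 | $O(1)$ | $d+O(\min\{m,d\})$ | polylogarithmic | mean square, all $k\le K$ |
| Theorem 2 | $2$ | $d+12$ | polynomial | uniform, all $k\le K$ |

The idea behind both theorems is to form the loss $\ell(w_j)$ only inside the denominator of a softmax. With small attention scores, the second-order term of that denominator is a sum of squares. After the lower-order terms are cancelled, the computation is
$$
D_j\approx1+\nu\,(\ell(w_j)-\ell_0)\ \longrightarrow\ \Big(\frac l{l+D_j}\Big)_{l=1}^{N+1}\ \longrightarrow\ \sum_{j,l}\pi_j\kappa_l\frac l{l+D_j}\approx\sum_j\pi_je^{\ell_0-\ell(w_j)} .
$$
Here $\nu$ is small, $\ell_0$ is a reference level, and each fraction is the output of one head. The sum over heads is taken before anything is written to the hidden state, so it occupies a single row. A second such sum, slightly tilted by the query, gives $f^\star_\pi$ as a logarithmic derivative.

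The number $N$ of heads per component and the precision both grow with the range of $\ell(w_j)-\ell_0$. This range can be of order $KB^2/\sigma^2$, and the main work in Theorem 1 is to make it polylogarithmic. The transformer first locates $w$ to within $\widetilde O(\sigma/\sqrt k)$ in constant depth, by letting earlier tokens try different thresholds in parallel. Further terms in the same denominators then switch off all implausible components.

## 3 Lower bounds

The following bounds hold already in the setting of Pathak et al.

**Theorem 3.** *Let $\sigma=1$ and $d\ge C$.*

*(a) There is a standard mixture with $d$ components for which every predictor that sees the query only through a fixed linear map of rank less than $d$ has $\mathcal E_k\ge1/2$ for all $k\ge6$.*

*(b) Let $2\le m\le e^{cd}$. There is a length $k\le C\log m$ with the following property. If a family of predictors contains, for every standard mixture with $m$ components, a predictor with $\mathcal E_k\le d/100$, then it has at least $e^{md/32}$ members.*

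*(c) Let $s=\min\{\lfloor\sqrt m\rfloor,\lfloor(d-1)/2\rfloor\}$. There is a standard mixture with at most $m$ components with the following property. If $\mathcal E_{d+1}(f)\le d^{-24}$, and $f$ depends on the first $d$ examples only through a summary of $S$ bits computed from those examples, then $S\ge(s-1)^2-1$.*

The proof is in Appendix C. By (a), hidden dimension $d$ is needed even with a learned linear input embedding. By (b), an architecture that serves all mixtures needs $\Omega(md)$ parameter bits. Theorem 1 matches these bounds up to a constant and up to logarithmic factors, respectively.

Part (c) applies to recurrent models and to models that sum or average features of the examples in finite precision. The circuit of Pathak et al., which sums squared residuals, is of the second kind. For $m=d^2$ and $\varepsilon=d^{-12}$, all these methods need $\Omega(d^2)$ bits of state, whereas Theorem 1 uses $d\operatorname{polylog}(d)$ bits per token. The transformer escapes the bound because its query can interrogate the earlier tokens through softmax attention.

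## 4 Discussion

The number of mixture components must be paid for in parameters, but it need not be paid for in depth or hidden dimension. In particular, a transformer can make Bayes-optimal predictions even when the posterior cannot be decoded from any one of its tokens.

Our constructions use three start columns, and their number of heads grows with $m$ and $\log(1/\varepsilon)$. Like the theorem that they improve, they concern representation, and we make no claim that gradient descent finds them. Two questions remain. Can the size and precision of Theorem 1 be achieved on worst-case prompts? Can Theorem 1 hold with only polylogarithmically many heads?

## References

- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
- R. J. Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
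- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.
- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. Bernoulli, 2018.
- D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
- Y. Jin, K. Balasubramanian, L. Lai. In-context learning for mixture of linear regressions: existence, generalization and training dynamics. TMLR, 2025.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
- T. Ma, T. Wang, R. J. Samworth. Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254, 2025.
- R. Pathak, R. Sen, W. Kong, A. Das. Transformers can optimally learn regression mixture models. ICLR, 2024. arXiv:2311.08362.
- R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
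- A. Raventós, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- M. Smart, S. Ganguly, N. Metya, A. V. Morozov, A. M. Sengupta. Attention as in-context empirical Bayes. arXiv:2605.29351, 2026.
- L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.
- T. Wakayama, T. Suzuki. In-context learning is provably Bayesian inference. ICML, 2026. arXiv:2510.10981.

## Appendix A. Related work

**Transformers as Bayesian predictors.** The closest result is Theorem 1 of Pathak et al. (2024). The same predictor appears as the "dMMSE" estimator in the experiments of Raventós et al. (2023). Bai et al. (2023) approximate Bayes predictors for Gaussian priors. For general priors, Ma et al. (2025) prove a universal approximation theorem. Wakayama and Suzuki (2026) obtain approximation error $M^{-2\alpha/(d+1)}$ with $M$ mean-pooled features, under an $\alpha$-Hölder condition. Attention computes a posterior mean directly when the atoms of the prior are supplied as tokens (Smart et al., 2026), which is not the case here. Jin et al. (2025) study a different problem, in which each example draws its own component and the transformer runs EM.

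We know of no earlier construction for $f^\star_\pi$ that combines constant depth, hidden dimension $O(d)$ and polynomial size.

**Techniques.** Viewing a sum of heads as a rational function is standard; see Hsu and Xu (2026). Rajaraman et al. (2026) compute parity by giving heads shifted denominators and choosing their coefficients by partial fractions. Lemma 1 uses that device for the exponential function. Multiplying with GeLU units and bypassing layer normalization with a large constant are due to Akyürek et al. (2023). Step 3 below is a version of Le Cam's one-step estimator with sample splitting.

Communication arguments separating attention from recurrence appear in Sanford et al. (2023). Alvarez (2026) shows that a continuous state for exact ridge regression must be much larger if it has to absorb one more example. Theorem 3(c) exhibits a similar effect for finite mixtures, in bits and in mean square.

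## Appendix B. Proofs of Theorems 1 and 2

Section B.1 describes an idealized network and a read-out operator. Sections B.2 and B.3 prove the theorems with these tools, and Sections B.4 and B.5 justify the tools.

### B.1 Operators that a transformer can implement

An *ideal layer* differs from a transformer layer in two ways.

- Each head may have a *mask* $\mathsf M(t,s)$. This is an integer-valued bilinear form in the positional rows of the attending column $t$ and the attended column $s$. The softmax runs only over those $s<t$ that maximize $\mathsf M(t,s)$.
- The feedforward network is replaced by a sum of *gates* $v\,\varphi(\langle\omega,h\rangle)$, where $\varphi(z)$ is $z_+$, $z^2$, $\log z$ or $1/z$. Gates of the first two kinds may be restricted to $y$-columns.

Ideal networks never change the positional rows, and they omit the two constant rows. The type indicators sum to one, so affine forms are available. Gates can therefore compute linear forms, products, maxima and minima.

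**Proposition 1.** *Consider an ideal network with $L=O(1)$ layers and $p$ rows, a set of prompts, and a number $b\ge1$. Suppose that all sizes, weights, mask coefficients and input entries are at most $e^b$ in absolute value. Suppose also that on these prompts every logarithm or reciprocal has argument at least $e^{-b}$. In the last layer this is required only at the last column.*

*Then a transformer with $L$ layers, hidden dimension $p+2$ and $O(b)$-bit parameters reproduces the output on these prompts to within $e^{-b}$, even if its states are rounded to $O(b)$-bit numbers. It has the same number of heads, and $d_{\rm att}$ grows by $O(1)$. It uses at most two GeLU units for each gate $z_+$ or $z^2$, and $O(b^2)$ units for each other gate.*

**Lemma 1.** *Let $T\ge1$, $\delta\in(0,1/2)$, $N=\lceil8T+\log(1/\delta)\rceil$ and $0<\nu\le\delta/(T(N+1))$. There is a function*
$$
\Psi(D)=\sum_{l=1}^{N+1}\kappa_l\frac l{l+D},\qquad \sum_ll|\kappa_l|\le e^{CN\log(N/\nu)},
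$$
*such that $e^{-z-3\delta}\le\Psi(1+\nu z)\le e^{-z+3\delta}$ whenever $|z|\le T$.*

**The read-out operator.** Fix $\eta>0$. For each $j\in[m]$ and $\theta\in\{0,\eta\}$, suppose that the query assigns scores to the earlier columns other than the first, and let $D_{j\theta}$ be the sum of their exponentials. Give the first start column the score $\log l$, and use $\iota_1$ as the value. This head returns $l/(l+D_{j\theta})$. Hence $2m(N+1)$ heads, with output coefficients $\pi_j\kappa_l$, write the two numbers
$$
Z_\theta=\sum_j\pi_j\Psi(D_{j\theta}),\qquad\theta\in\{0,\eta\}.
$$
For a level $\ell_0$, which may depend on the prompt, their target values are
$$
Z^*_\theta=\sum_j\pi_je^{-z_{j\theta}},\qquad z_{j\theta}=\ell(w_j)-\ell_0-\theta\langle w_j,x\rangle .
$$

Suppose that $|\langle w_j,x\rangle|\le Y$ for all $j$. The ratio $Z^*_\eta/Z^*_0$ is the posterior expectation of $e^{\eta\langle w,x\rangle}$. By Jensen's inequality and Hoeffding's lemma, its logarithm lies between $\eta f^\star_\pi$ and $\eta f^\star_\pi+\eta^2Y^2/2$. Therefore
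$$
\max_\theta|\log Z_\theta-\log Z_\theta^*|\le5\delta
\quad\Longrightarrow\quad
\Big|\frac{\log Z_\eta-\log Z_0}\eta-f^\star_\pi(P)\Big|\le\frac{\eta Y^2}2+\frac{10\delta}\eta. \tag{1}
$$

### B.2 Proof of Theorem 1

Let $A=e^{\mathsf L}$, and let $\Lambda=2^{a_0}$ be the least power of two above $C_0\mathsf L$, where $C_0$ is a large absolute constant. A quantity is *negligible* if it is at most $(A\Lambda)^Ce^{-c\Lambda}$, with $c,C$ independent of $C_0$. By increasing $C_0$, we can make negligible quantities smaller than any fixed power of $1/A$, and make $\Lambda$ larger than any fixed constant.

We build an ideal network in five steps. Each takes $O(1)$ layers and writes to fresh rows. Before every logarithm or reciprocal we replace the argument $z$ by $\max\{z,e^{-\Lambda^9}\}$. This makes the network well defined on all inputs, and it does not change any value used in the analysis.

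#### Step 1: Preparing the data

Let $r=\min\{m,d\}$. Let $\Pi\in\mathbf R^{r\times d}$ have orthonormal rows whose span contains all the $w_j$. The $x$-columns compute $\Pi x_i$. Each $y$-column copies this vector from its predecessor, using the mask $i(s)$, and computes $y_i/\sigma$. Multiplying by type indicators gives two groups of rows. One holds $\Pi x_i$ on $x$-columns, the other holds $(\Pi x_i,y_i/\sigma)$ on $y$-columns, and each vanishes on all other columns.

These data follow the model with components $\Pi w_j/\sigma$ and unit noise, and their posterior mean is $f_\pi^\star/\sigma$. Until the end of Step 5 we therefore work in $\mathbf R^r$ with $\sigma=1$, and replace $B$ by $\max\{1,B/\sigma\}\le A^2$.

Fix $k\le K$, and let $w=w_{j_0}$ be the true component. Let $X$ have rows $x_1,\dots,x_k$, and let $\zeta$ be the first coordinate of the query. Put
$$
\Delta_j=w_j-w,\qquad r_{ij}=\langle w_j,x_i\rangle-y_i,\qquad Y=B\sqrt\Lambda.
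$$
Block $a$ consists of the indices $2^a\le i<2^{a+1}$. Call the prompt *long* if $k+1\ge8\Lambda$, and *short* otherwise. Outside an event of negligible probability, the following hold for all $j$.

- **(G1)** $\pi_{j_0}\ge e^{-\Lambda}$ and $|\zeta|\le\sqrt\Lambda$. For all $i\le k+1$, $|\xi_i|\le\sqrt\Lambda$ and $|\langle w_j,x_i\rangle|\le Y$.
- **(G2)** $|\langle\xi,X\Delta_j\rangle|\le\sqrt\Lambda\,\|X\Delta_j\|$, where $\xi=(\xi_1,\dots,\xi_k)$.
- **(G3)** For a long prompt, $\frac k2\|\Delta_j\|^2\le\|X\Delta_j\|^2\le2k\|\Delta_j\|^2$.
- **(G4)** For a long prompt, if $\|\Delta_j\|\ge3\sqrt\Lambda$, then $r_{ij}\ge3\sqrt\Lambda$ for some $i$ in block $a_0$.

The first three follow from Gaussian and chi-squared tail bounds and a union bound. For (G4), the $\Lambda$ residuals in that block are independent $\mathsf N(0,1+\|\Delta_j\|^2)$ variables. Each exceeds its standard deviation with probability more than $0.15$.

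We work on this event. Steps 3 and 4 each remove one further event of negligible probability. We will also use the identity
$$
\ell(v)-\ell(w)=\tfrac12\|X(v-w)\|^2-\langle\xi,X(v-w)\rangle. \tag{2}
$$

#### Step 2: A coarse estimate

Steps 2 and 3 matter only for long prompts, so assume in these steps that the prompt is long.

For each $j$, one head attends to the first start column and to the $y$-columns of block $a_0$. Its mask, evaluated at the attended column, is $-(a-a_0)^2+(a_0^2+1)\iota_1+\iota_y$. Its scores are $0$ on the start column and $\sqrt\Lambda\,(r_{ij}-2\sqrt\Lambda)$ on the $y$-columns. The weight of the start column is
$$
\alpha_j=\Big(1+\sum_{i\text{ in block }a_0}e^{\sqrt\Lambda(r_{ij}-2\sqrt\Lambda)}\Big)^{-1}.
$$
The head writes $\alpha_j\cdot(w_j,1)$ to $r+1$ rows shared by all $j$. After a division, every column beyond block $a_0$ holds the same vector $u=\sum_j\alpha_jw_j/\sum_j\alpha_j$.

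By (G1), $\alpha_{j_0}\ge1/2$. By (G4), $\alpha_j\le e^{-\Lambda}$ whenever $\|\Delta_j\|\ge3\sqrt\Lambda$. Hence
$$
\|u-w\|\le3\sqrt\Lambda+4mBe^{-\Lambda}\le4\sqrt\Lambda .
$$

#### Step 3: An estimate at the parametric rate

Each $y$-column computes $x_i(y_i-\langle u,x_i\rangle)$. Each column then averages these vectors over the $y$-columns of the preceding block, using the mask
$$
\mathsf M(t,s)=-(a(s)-a(t)+1)^2+\iota_y(s). \tag{3}
$$
Suppose that the query lies in block $a_*\ge a_0+3$, and put $n=2^{a_*-2}$. Then $n\ge\Lambda$ and $n>k/8$. Call the $y$-columns of block $a_*-1$ the *workers*. Their indices are $2n\le i<4n$, and they all hold
$$
g=\frac1n\sum_{i=n}^{2n-1}x_i(y_i-\langle u,x_i\rangle)=:(w-u)+\tilde g.
$$

Given $w$, these examples are independent of $u$. For a fixed unit vector $v$, the variable $\langle\tilde g,v\rangle$ is then an average of $n$ independent centred products of Gaussians, with subexponential norm at most $C(1+\|w-u\|)$. By Bernstein's inequality, its absolute value exceeds $(1+\|w-u\|)\sqrt{\Lambda/n}$ with probability at most $2e^{-c\Lambda}$. So we may assume that
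$$
|\langle\tilde g,v\rangle|\le\frac{5\Lambda}{\sqrt n}\|v\|\qquad\text{for }v\in\{w-u,\Delta_1,\dots,\Delta_m\}.
$$

Define $F_j=n\big(2\langle w_j-u,g\rangle-\|w_j-u\|^2\big)$. Then $|F_{j_0}|\le56n\Lambda$, and
$$
F_j-F_{j_0}=2n\langle\Delta_j,\tilde g\rangle-n\|\Delta_j\|^2\le10\Lambda\sqrt n\|\Delta_j\|-n\|\Delta_j\|^2\le25\Lambda^2. \tag{4}
$$
In particular, $F^*=\max_jF_j$ satisfies $|F^*|\le n\Lambda^2/2$.

The workers search for $F^*$ in parallel. Worker $i$ uses the threshold $\vartheta_i=\Lambda^2(i-3n)$, reading $i$ and $n$ from its positional rows. It first computes $2n(g+u)$ and $n(2\langle u,g\rangle+\|u\|^2)$. Each $F_j-\vartheta_i$ is then a linear form in its column. With $m$ gates it computes
$$
U_i=\sum_j(F_j-\vartheta_i)_+,\qquad V_i=\sum_j(F_j-\vartheta_i)_+\,w_j .
$$

The sequence $U_i$ is nonincreasing and is at most $2mn\Lambda^2$. It is at least $1$ for the first worker and equals $0$ for the last. Let $i^*$ be the last worker with $U_i\ge1$. Since $U_{i^*+1}<1$, we have $F^*<\vartheta_{i^*}+2\Lambda^2$. So if $i\ge i^*$ and $F_j>\vartheta_i$, then $F_j-F_{j_0}>-2\Lambda^2$, and (4) gives
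$$
\|\Delta_j\|\le11\Lambda/\sqrt n. \tag{5}
$$

The query attends to the workers with mask (3) and scores $\Lambda(i+4K\min\{U_i,1\})$. Let $\omega_i$ be the resulting weights. The query computes
$$
\hat u=\frac{\sum_i\omega_iV_i}{\sum_i\omega_iU_i}=\sum_jq_jw_j,\qquad q_j=\frac{\sum_i\omega_i(F_j-\vartheta_i)_+}{\sum_i\omega_iU_i}.
$$
A worker with $i<i^*$ or with $U_i<1/2$ scores at least $\Lambda$ less than worker $i^*$, so its weight is at most $e^{-\Lambda}$. It follows that $\sum_i\omega_iU_i\ge1/4$, and that the workers $i<i^*$ contribute negligible mass to the probability vector $q$. Together with (5), this gives
$$
\|\hat u-w\|\le\sum_jq_j\|\Delta_j\|\le\frac{12\Lambda}{\sqrt n}\le\frac{34\Lambda}{\sqrt k}. \tag{6}
$$

By (G3), $\sum_jq_j\|X\Delta_j\|\le49\Lambda$. The triangle inequality, (G2) and (2) now yield
$$
|\ell(\hat u)-\ell(w)|\le C\Lambda^2. \tag{7}
$$

#### Step 4: Screening the components

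From its index, the query computes the indicator $\chi=(k+2-8\Lambda)_+-(k+1-8\Lambda)_+$ of a long prompt. It replaces $\hat u$ by $\chi\hat u$. Set $\ell_0=\ell(\hat u)$ for long prompts and $\ell_0=0$ for short ones. In both cases,
$$
\ell(\hat u)-\ell_0=\tfrac12(1-\chi)\sum_{i\le k}y_i^2 .
$$

For each component $j$, define $k+1$ tests:
$$
\tau_{ij}=r_{ij}-3\Lambda+\zeta\quad(1\le i\le k),\qquad
\tau_{0j}=\chi k\|w_j-\hat u\|^2-(1-\chi)\sum_{i\le k}r_{ij}-\Lambda^3+\zeta .
$$
Call $j$ *accepted* if all its tests are negative, and *rejected* otherwise. The variable $\zeta$ is standard normal and independent of every $\tau_{ij}-\zeta$. Outside an event of negligible probability, we therefore have
$$
|\tau_{ij}|\ge e^{-\Lambda}\qquad\text{for all }0\le i\le k\text{ and }j\in[m]. \tag{8}
$$

Put $T=\Lambda^8$. We claim that $j_0$ is accepted, and that
$$
j\text{ accepted}\ \Rightarrow\ |\ell(w_j)-\ell_0|\le T-2,\qquad
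j\text{ rejected}\ \Rightarrow\ \ell(w_j)-\ell(w)\ge\Lambda^2/4. \tag{9}
$$

Suppose first that $j$ is accepted. For a long prompt, $k\|w_j-\hat u\|^2\le2\Lambda^3$, so (6) and (G3) give $\|X\Delta_j\|^2\le C\Lambda^3$. Then (2), (G2) and (7) give $|\ell(w_j)-\ell_0|\le C\Lambda^3$. For a short prompt, every $r_{ij}$ is at most $4\Lambda$, and their sum is at least $-\Lambda^3-\sqrt\Lambda$. Since $k<8\Lambda$, we get $|r_{ij}|\le2\Lambda^3$, and so $0\le\ell(w_j)\le16\Lambda^7$. This proves the first implication.

Next suppose that $\|X\Delta_j\|\le\Lambda$. Then $|r_{ij}|\le\Lambda+\sqrt\Lambda$, so $\tau_{ij}<0$ for $i\ge1$. For a short prompt, $|\sum_ir_{ij}|\le16\Lambda^2$. For a long prompt, (G3) and (6) give $\sqrt k\|w_j-\hat u\|\le36\Lambda$. In both cases $\tau_{0j}<0$, so $j$ is accepted. In particular $j_0$ is accepted, and every rejected $j$ has $\|X\Delta_j\|>\Lambda$. The second implication now follows from (2) and (G2).

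#### Step 5: Reading out the posterior mean

Set $\eta=e^{-\Lambda}$, $\delta=e^{-2\Lambda}$, $\gamma=e^{-4\Lambda}$ and $\nu=\gamma^5$. Lemma 1 applies with $N=O(\Lambda^8)$ and $\sum_ll|\kappa_l|\le e^{C\Lambda^9}$.

Let $S(v)=\sum_{i\le k}e^{\gamma\langle v,x_i\rangle}$. One head with mask $\iota_1(s)+\iota_x(s)$, scores $0$ and $\gamma\langle\hat u,x_i\rangle$, and value $\iota_1$ gives the query $1/(1+S(\hat u))$, and hence $S(\hat u)$. The query also obtains $\sum x_i$, $\sum y_i$, $\sum y_ix_i$ and $\sum y_i^2$, by averaging over the $y$-columns and multiplying by $k$. After $O(r)$ products, none of which depends on $j$, both $\tau_{0j}$ and
$$
\beta_{j\theta}=S(\hat u)+\gamma\Big\langle w_j-\hat u,\sum_{i\le k}(1+\gamma y_i)x_i\Big\rangle+\gamma^2\big(\theta\langle w_j,x\rangle+\ell_0-\ell(\hat u)\big)
$$
are linear forms in the query column. Apply the read-out operator with the following scores, which need only $d_{\rm att}=O(1)$.

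| Attended column | start 2 | start 3 | $x_i$ | $y_i$ |
|---|---|---|---|---|
| Score | $-\gamma^3\beta_{j\theta}$ | $e^{2\Lambda}\tau_{0j}$ | $3\log\gamma+\gamma\langle w_j,x_i\rangle$ | $e^{2\Lambda}\tau_{ij}$ |

This gives
$$
D_{j\theta}=e^{-\gamma^3\beta_{j\theta}}+\gamma^3S(w_j)+\sum_{i=0}^k\exp(e^{2\Lambda}\tau_{ij}).
$$
Since $\hat u$ is zero or a convex combination of components, (G1) gives $|\langle\hat u,x_i\rangle|\le Y$. By Taylor expansion,
$$
S(w_j)-\beta_{j\theta}=\gamma^2z_{j\theta}+O(\gamma^3KY^3),\qquad|\beta_{j\theta}|\le CK .
$$

*Accepted components.* By (8), the last sum in $D_{j\theta}$ is at most $(K+1)\exp(-e^\Lambda)$. Hence
$$
D_{j\theta}=1+\nu z_{j\theta}+O\big(\gamma^6(KY^3+K^2)\big)=1+\nu z',\qquad\text{where }|z'-z_{j\theta}|\le\delta .
$$
By (9) and $\eta Y\le1$, we have $|z'|\le T$. So $\Psi(D_{j\theta})$ is within a factor $e^{4\delta}$ of $e^{-z_{j\theta}}$.

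*Rejected components.* By (8), $D_{j\theta}\ge\exp(e^\Lambda)$. So $|\Psi(D_{j\theta})|\le\exp(C\Lambda^9-e^\Lambda)\le e^{-\Lambda^9}$.

The term $j_0$ of $Z^*_\theta$ is at least $e^{-\Lambda-T}$. Relative to this term, the rejected components contribute at most $e^{\Lambda+T-\Lambda^9}$ in absolute value to $Z_\theta$. By (9), their relative contribution to $Z^*_\theta$ is at most $e^{2+\Lambda-\Lambda^2/4}$. Both bounds are less than $\delta/10$, so $|\log Z_\theta-\log Z^*_\theta|\le5\delta$.

The network clips $(\log Z_\eta-\log Z_0)/\eta$ to $[-Y,Y]$, multiplies it by the original $\sigma$, and writes the result to a fresh output row. By (1), its error on our event is negligible.

#### Completing the proof

Apply Proposition 1 with $b=\Lambda^{10}$ to all prompts of length at most $K$ whose entries are at most $e^\Lambda$ in absolute value. On this set, the transformer's output is at most $\sigma Y+1$ in absolute value. Its error there is negligible outside an event of negligible probability.

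The complement of this set has probability at most $\exp(-e^\Lambda)$. The output on it is at most $e^{O(b)}$ in absolute value, because only a feedforward network writes to the output row and $\|\lambda(v)\|=\sqrt p$. Also $\mathbf E f^\star_\pi(P)^4\le3A^4$. By Cauchy–Schwarz, $\mathcal E_k(\mathsf{TF})$ is negligible, so it is at most $\varepsilon^2$ for large $C_0$. No weight depends on $k$.

The network has $O(1)$ layers and $p=d+O(r)$ rows. Each attention sublayer has either $O(mN)$ heads with $d_{\rm att}=O(1)$, or $O(1)$ heads with $d_{\rm att}=O(r)$. Each feedforward network has $O(m+b^2)$ units. The number of parameters is therefore $O(p(mN+b^2))\le Cmd\,\mathsf L^C$. ∎

### B.3 Proof of Theorem 2

We use the $d$ data rows, the five type indicators, the index $i$, one scratch row, two rows for $Z_0$ and $Z_\eta$, and an output row. With the two rows added by Proposition 1, the total is $d+12$.

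**First layer.** Use one head with mask $\iota_y(t)\,i(s)+(1-\iota_y(t))\,\iota_1(s)$. A $y$-column attends to its predecessor, and the other columns attend to the empty first column. The head subtracts the attended data vector from the data rows and writes its first coordinate to the scratch row.

A $y$-column now holds $y_ie_1-x_i$ and the first coordinate of $x_i$. So $y_i$ and all coordinates of $x_i$ are linear forms in that column. With $O(d)$ gates restricted to $y$-columns, add $-y_ie_1-2\gamma y_ix_i$ to the data rows. The data vector is now $x_i$ on $x$-columns and $-(1+2\gamma y_i)x_i$ on $y$-columns.

**Second layer.** Put
$$
Y=BR,\quad\eta=\varepsilon/Y^2,\quad\delta=\eta\varepsilon/40,\quad T=2KY^2/\sigma^2+2,\quad\ell_0=\ell(0).
$$
Then $|z_{j\theta}|\le T-1$. Apply the read-out operator with the third start column masked out. Give a data column with data vector $v$ the score $3\log\gamma+\gamma\langle w_j,v\rangle$. Give the second start column the score $-\gamma^3(2k+2\sigma^2\gamma^2\theta\langle w_j,x\rangle)$.

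For $|u|,|y|\le Y\le1/\gamma$,
$$
e^{\gamma u}+e^{-\gamma(1+2\gamma y)u}=2+\gamma^2(u^2-2uy)+O(\gamma^3Y^3).
$$
Sum this over the examples with $u=\langle w_j,x_i\rangle$. If also $\gamma\sigma\le1$ and $\gamma K\le1$, we obtain
$$
D_{j\theta}=1+\nu z_{j\theta}+O\big(\gamma^6(KY^3+K^2)\big),\qquad\nu=2\sigma^2\gamma^5 .
$$

Choose $1/\gamma$ to be a large enough polynomial in $K,Y,\sigma,1/\sigma$ and $1/\varepsilon$. Then the error term is at most $\nu\delta$, and Lemma 1 applies with $N=O(N_0)$. Thus $|\log Z_\theta-\log Z_\theta^*|\le4\delta$. Two logarithm gates compute $(\log Z_\eta-\log Z_0)/\eta$, which is within $3\varepsilon/4$ of $f^\star_\pi(P)$ by (1).

At the query, $Z_\theta\ge e^{-T}$. Proposition 1 therefore applies with some $b\ge\log(4/\varepsilon)$ that is polynomial in $N_0$ and $\mathsf L$, and the theorem follows. ∎

### B.4 Proof of Proposition 1

Since $L=O(1)$, all ideal states and scores are at most $e^{O(b)}$ in absolute value. Hold the positional rows fixed, so that the masks do not change. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each ideal sublayer is $e^{O(b)}$-Lipschitz within distance $e^{-O(b)}$ of the ideal states. By induction over the sublayers, it suffices to realize each head and each gate on these neighbourhoods to accuracy $e^{-b'}$, where $b'$ is a large constant multiple of $b$.

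**Masks.** Add $\Gamma\,\mathsf M(t,s)$ to the scores. The mask is integer-valued, so a large enough $\Gamma=e^{O(b)}$ makes the contribution of the non-maximizing columns smaller than $e^{-b'}$. This adds $O(1)$ to $d_{\rm att}$.

**The gates $z_+$ and $z^2$.** We have
$$
\Big|\frac{\operatorname{gelu}(\Gamma z)}\Gamma-z_+\Big|\le\frac1\Gamma,\qquad
\sqrt{\frac\pi2}\;\Gamma^2\Big(\operatorname{gelu}\big(\tfrac z\Gamma\big)+\operatorname{gelu}\big(-\tfrac z\Gamma\big)\Big)=z^2+O\Big(\frac{z^4}{\Gamma^2}\Big),
$$
so again $\Gamma=e^{O(b)}$ suffices. To restrict a gate to $y$-columns, subtract $\Gamma'(1-\iota_y)$ from the arguments of its units, with a large enough $\Gamma'=e^{O(b)}$.

**The gates $\log z$ and $1/z$.** Let $\psi(s)=e^s\Phi(-e^s)=-\operatorname{gelu}(-e^s)$. For complex $u$ with $\operatorname{Re}u\ge0$, the formula
$$
\Phi(-u)=(2\pi)^{-1/2}\int_0^\infty e^{-(u+t)^2/2}\,dt
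$$
gives $|\Phi(-u)|\le e^{-\operatorname{Re}(u^2)/2}$. Thus $\psi$ is entire, and
$$
|\psi(s+\mathrm it)|\le\exp(s-e^{2s}/4)\qquad\text{for real }s\text{ and }|t|\le\pi/6. \tag{10}
$$
For $z\in[e^{-b'},e^{b'}]$, let $G(s)=s\,\psi(s+\log z)=-s\operatorname{gelu}(-e^sz)$. Since $\int\psi=(2\pi)^{-1/2}$,
$$
\int_{\mathbf R}G=\int_{\mathbf R}s\,\psi(s)\,ds-\frac{\log z}{\sqrt{2\pi}} .
$$

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose that $G$ is analytic in the strip $|\operatorname{Im}s|<\alpha$, tends to zero uniformly at infinity in the strip, and has $L^1$ norm at most $M$ on every horizontal line in it. Then
$$
\Big|h\sum_{l\in\mathbf Z}G(lh)-\int_{\mathbf R}G\Big|\le\frac{2M}{e^{2\pi\alpha/h}-1}\qquad\text{for all }h>0.
$$
By (10), this applies with $\alpha=\pi/6$ and $M=O(b')$. Take $h=c/b'$, and use (10) again to discard the terms with $|lh|>Cb'$. This approximates $\log z$ to within $e^{-b'}$ by $O(b^2)$ GeLU units with weights $e^{O(b)}$, including one unit for the constant term. For $1/z$, use $\Gamma(\log(z+1/\Gamma)-\log z)$ with $\Gamma=e^{O(b)}$, and approximate both logarithms correspondingly more accurately.

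**Layer normalization.** With the two constant rows, a column has the form $v=(\Omega,0,h)\in\mathbf R^{p'}$, where $p'=p+2$. Then
$$
\lambda(v)_l-\lambda(v)_2=\frac{\sqrt{p'}\,v_l}{\|v-\bar v\mathbf 1\|},\qquad
\Big|\|v-\bar v\mathbf 1\|-\Omega\sqrt{1-1/p'}\Big|\le\|h\|.
$$
So a fixed linear function of $\lambda(v)$ equals $(1+O(\|h\|/\Omega))\,h$. Absorb this function into $W^{\rm in}$, and take $\Omega=e^{O(b)}$ large enough.

**Rounding.** Near the states considered, each resulting sublayer is $e^{O(b)}$-Lipschitz in its weights and its input, because the denominator of $\lambda$ is at least $\Omega/2$. Rounding preserves zero weights and the integer positional rows. Rounding the weights and states to $Cb$-bit numbers therefore changes the output by at most $e^{-b}/2$, for a large enough $C$. ∎

### B.5 Proof of Lemma 1

Let $E_N(z)=\sum_{l=0}^N(-z)^l/l!$ and $Q(D)=\prod_{l=1}^{N+1}(l+D)$. Define
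$$
\Psi(D)=\frac{Q(1)}{Q(D)}\,E_N\Big(\frac{D-1}\nu\Big).
$$
The numerator has degree $N$, and $Q$ has $N+1$ simple roots. Partial fractions give the stated form, with
$$
l\kappa_l=\frac{Q(1)\,E_N(-(l+1)/\nu)}{Q'(-l)}.
$$
Since $|Q'(-l)|\ge1$, we have $l|\kappa_l|\le e\,(N+2)!\,((N+2)/\nu)^N$. This proves the bound on the coefficients.

Now let $|z|\le T$. Since $N+1\ge e^2T$, Taylor's theorem gives
$$
|e^zE_N(z)-1|\le e^{2T}\Big(\frac{eT}{N+1}\Big)^{N+1}\le e^{2T-N-1}\le\delta .
$$
So $|\log E_N(z)+z|\le2\delta$. Finally,
$$
\Big|\log\frac{Q(1+\nu z)}{Q(1)}\Big|\le\sum_{l=1}^{N+1}\frac{2\nu T}{l+1}\le(N+1)\nu T\le\delta .\qquad∎
$$

## Appendix C. Proof of Theorem 3

We begin with an estimate used in (a) and (b). Suppose that the components of a standard mixture have pairwise squared distances at least $d$. A given wrong component $w_j$ has loss at most that of the true one with probability at most
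$$
\mathbf Ee^{-\|X(w_j-w)\|^2/8}\le(1+d/4)^{-k/2}.
$$
The posterior mean is at least as accurate as the component of least loss, so
$$
\mathbf E\|w-\hat w\|^2\le4dm\,(1+d/4)^{-k/2}. \tag{11}
$$

### C.1 Proof of part (a)

Take $w_j=\sqrt d\,e_j$ for $j\in[d]$, and let $v$ be a unit vector in the kernel of the linear map. The predictor does not depend on the independent standard normal variable $\langle v,x\rangle$. Hence
$$
\mathcal E_k\ge\mathbf E\langle\hat w,v\rangle^2=1-\mathbf E\langle w-\hat w,v\rangle^2 .
$$
By (11), this is at least $1-256/d\ge1/2$ for $k\ge6$. ∎

### C.2 Proof of part (b)

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^d$ of size at least $e^{d/8}$ with pairwise squared distances at least $d$. Let $k=\lceil2\log(400m)/\log(1+d/4)\rceil$. For a predictor $f$, define
$$
\mathcal C_f=\{v\in\mathcal C:\ \mathbf E[(f(P)-\langle v,x\rangle)^2\mid w=v]\le d/25\}.
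$$

We first bound $|\mathcal C_f|$. Let $\tilde w$ be the expectation of $f(P)x$ over the query alone. For $w\in\mathcal C_f$, Bessel's inequality gives $\mathbf E\|\tilde w-w\|^2\le d/25$. By Markov's inequality, the point of $\mathcal C$ nearest to $\tilde w$ equals $w$ with probability at least $1/2$. When $w$ is uniform on $\mathcal C_f$, the examples carry at most $\frac k2\log(1+d)$ nats of information about it. Fano's inequality gives
$$
\log|\mathcal C_f|\le k\log(1+d)+2\log2\le C\log(md).
$$

Now let $\pi$ be uniform on a random $m$-element subset of $\mathcal C$. If $\mathcal E_k(f)\le d/100$, then (11) gives $\mathbf E(f-\langle w,x\rangle)^2\le d/50$. At least half of the components must then lie in $\mathcal C_f$. For a fixed $f$, this has probability at most
$$
2^m\big((md)^Ce^{-d/8}\big)^{m/2}\le e^{-md/32}.
$$
A union bound over the family completes the proof. ∎

### C.3 Proof of part (c)

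We may assume $s\ge2$. Let $\rho=d^{-2}$, and let $v_{ab}=\rho(e_a+e_{s+b})$ for $a,b\in[s]$. The components are $w_0+v_{ab}$, where $w_0=\sqrt{d-2\rho^2}\,e_d$, so they have norm $\sqrt d$. Subtracting the known contribution of $w_0$ from the labels and the prediction, we may work with the components $v_{ab}$.

Write $(x',y')$ for example $d+1$. For a prior $q$ on the components, let $\hat w_q$ be the posterior mean after this single example, and let $\mathbf E_q$ denote expectation over $(x',y')$ under $q$.

**One more example reveals the prior.** We claim that for all priors $q$ and $\bar q$,
$$
\|q-\bar q\|^2\le Cd^{11}\,\mathbf E_q\|\hat w_q-\hat w_{\bar q}\|^2. \tag{12}
$$

Fix $x'$ with $\|x'\|_\infty\le d$. Let $\phi$ and $\bar\phi$ be the densities of $y'$ under $q$ and $\bar q$. Each is the convolution of $\mathsf N(0,1)$ with a distribution on $[-1,1]$. By Theorem 1.2 of Bardet et al. (2018), such a convolution satisfies the Poincaré inequality $\operatorname{Var}(h)\le e^4\,\mathbf E(h')^2$.

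Apply this under $\bar\phi$ to $h=\sqrt{\phi/\bar\phi}$, and note that $(\log(\phi/\bar\phi))'=\langle\hat w_q-\hat w_{\bar q},x'\rangle$. Since $\|x'\|^2\le d^3$, we obtain
$$
\int\big(\sqrt\phi-\sqrt{\bar\phi}\big)^2\le2\operatorname{Var}_{\bar\phi}(h)\le Cd^3\,\mathbf E_q\big[\|\hat w_q-\hat w_{\bar q}\|^2\mid x'\big].
$$

Let $\Sigma=\sum_{a,b}(q_{ab}-\bar q_{ab})v_{ab}v_{ab}^\top$. Both densities have bounded fourth moments, so Cauchy–Schwarz gives
$$
(x'^\top\Sigma x')^2=\Big(\int y^2(\phi-\bar\phi)\,dy\Big)^2\le C\int\big(\sqrt\phi-\sqrt{\bar\phi}\big)^2 .
$$
Now integrate over $\{\|x'\|_\infty\le d\}$. By sign symmetry, the monomials $x'_lx'_{l'}$ with $l<l'$ are orthogonal on this set to each other and to all squares of coordinates. Their squared norms are at least $1/2$. The integral of the left side is therefore at least $\sum_{a,b}\Sigma_{a,s+b}^2=\rho^4\|q-\bar q\|^2$. This proves (12).

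**The summary determines the posterior.** Let $q$ be the posterior given the first $d$ examples, and let $\bar q$ be the posterior given their summary. Then $f^\star_\pi=\langle\hat w_q,x\rangle$. Its conditional expectation given the summary, $x'$, $y'$ and $x$ is $\langle\hat w_{\bar q},x\rangle$. Hence $\mathbf E\|\hat w_q-\hat w_{\bar q}\|^2\le\mathcal E_{d+1}(f)\le d^{-24}$. By (12) and Markov's inequality,
$$
\|q-\bar q\|\le Cd^{-13/2}\qquad\text{with probability at least }0.9 .
$$

**The posterior cannot be compressed.** Let $X_1,\dots,X_d\in\mathbf R^d$ be the columns of the design matrix of the first $d$ examples, and let $y$ be their label vector. For large $d$, the following hold together with probability at least $0.9$:

- every $\|X_l\|$ is at most $2\sqrt d$, and $\|y\|\le3\sqrt d$;
- the Gaussian matrix $[X_1,\dots,X_s]$, for which $s\le d/2$, has least singular value at least $1$.

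On this event the losses of all components differ by $O(1/d)$, so $q_{ab}\ge1/(2s^2)\ge d^{-2}$. For $a,b<s$, put $G_{ab}=\langle X_a-X_s,X_{s+b}-X_{2s}\rangle$. Expanding the losses gives
$$
\log q_{ab}-\log q_{as}-\log q_{sb}+\log q_{ss}=-\rho^2G_{ab}.
$$
On both events, replacing $q$ by $\bar q$ changes the left side by at most $Cd^{-9/2}\le\rho^2/2$. Thus, with probability at least $0.8$, the singular value bound holds and $G\in\mathbf R^{(s-1)^2}$ lies in one of $2^S$ fixed cubes of side $1$.

Condition on $X_1,\dots,X_s$ and $X_{2s}$, with the singular value bound in force. The vectors $(G_{ab})_{a<s}$, for $b<s$, are then independent Gaussians. Their covariance is the Gram matrix of the vectors $X_a-X_s$, whose eigenvalues are at least $1$. The density of $G$ is therefore at most $(2\pi)^{-(s-1)^2/2}\le2^{-(s-1)^2}$. It follows that $0.8\le2^{S-(s-1)^2}$, and so $S\ge(s-1)^2-1$. ∎
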